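\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rbal}{R^{\mathrm{bal}}}
\newcommand{\Rcom}{R^{\mathrm{com}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The value of foreseeing liquidity\\ in the multi-asset Kyle model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
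In the Gaussian multi-asset Kyle model with stochastic liquidity of Ekren, Nikitopoulos, and Vy, the insider's expected profit equals, under their martingale dual condition, the value of a problem of liquidating information. We ask by what factor this value can rise when future noise volatility is announced in advance. Suppose that there are $n$ assets and that the total noise covariance lies between $B$ and $\kappa^2B$ for a deterministic positive-definite matrix $B$. We prove that the largest possible factor is, up to absolute constants,
\[
1+\sqrt{\log\kappa}+\log\min(n,\kappa).
\]
For data with a fixed common eigenbasis it is exactly $\sqrt{1+\frac12\log\kappa}$. When $B$ is proportional to the inverse prior covariance and $n$ is unrestricted, it is within $6/5$ of $\frac1\pi\log\kappa$. All lower bounds come from explicit models that satisfy the martingale dual condition. The main tool is a Doob maximal inequality in the operator order, for positive semi-definite martingales, in which the dimension costs only an additive term of order $\log^2n$.

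\medskip
\noindent\textbf{Keywords:} Kyle model, stochastic liquidity, prophet inequality, market depth, matrix-valued martingales, maximal inequality

\medskip
\noindent\textbf{MSC (2020):} 91G15, 60G44, 60E15, 46L53
\end{abstract}

\tableofcontents

\section{Introduction}

In the models of Kyle \cite{Kyl85} and Back \cite{Bac92}, an insider earns her profit by hiding her orders among those of noise traders. Back and Pedersen \cite{BP98} let the amount of noise follow a deterministic schedule, and Back, Cocquemas, Ekren, and Lioui \cite{BCEL20} treat several assets by optimal transport. Collin-Dufresne and Fos \cite{CF16} and Ekren, Mostowski, and \v{Z}itkovi\'c \cite{EMZ22} make the noise volatility of a single asset random, so that the insider must decide how much information to keep for liquidity that may never arrive. Ekren, Nikitopoulos, and Vy \cite{ENV26} combine random liquidity with several assets. They describe the equilibrium through a variational problem in which the prior covariance is spent over time and market depth is a matrix-valued martingale multiplier. Their equilibrium theorem assumes a martingale dual condition (MDC), which they verify for constant volatility and for classes of scalar and simultaneously diagonalizable models.

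This paper asks what the insider loses because she must spend her information before she knows how much liquidity will come. Let $V$ be the value of the variational problem, and let $\Phi$ be its expected value when the path of the noise volatility is announced at time $0$. Then $V\le\Phi$. How large can $\Phi/V$ be, and does it matter that the matrices involved do not commute?

We determine the order of the worst case in terms of the number $n$ of assets and the factor $\kappa$ up to which total noise volatility is known in advance. For commuting data the worst ratio is $\sqrt{1+\frac12\log\kappa}$, whatever $n$ is. In general it has order $1+\sqrt{\log\kappa}+\log\min(n,\kappa)$. Noncommutativity, which appears in \cite{ENV26} as an obstacle to verification, therefore changes the economics. With enough assets it squares the order of the value of foresight.

Comparisons of this kind are called prophet inequalities. They begin with Krengel and Sucheston \cite{KS78}, and logarithmic ratios occur for dependent bounded rewards \cite{HK83} and in one-way trading \cite{EFKT01}. Those works have a scalar resource and a linear reward. Eghbali, Saunderson, and Fazel \cite{ESF18} study online allocation with a matrix objective and a scalar budget. Here the budget itself is a matrix. We know of no earlier sharp bounds on $\Phi/V$, even for one asset.

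The closest mathematics lies in noncommutative martingale theory. Junge \cite{Jun02} proved Doob's $L^p$ inequality in the operator order. Junge and Xu \cite{JX05} showed that the best constants in the noncommutative Doob and Stein inequalities grow like the squares of the classical ones, and our two rates in $\kappa$ reflect that phenomenon. These inequalities are dimension-free. The dimension-dependent estimates that we know of, such as the matrix Carleson embedding theorem of Nazarov, Pisier, Treil, and Volberg \cite{NPTV02}, carry a power of $\log n$ as a multiplicative factor. Neither kind of estimate yields the sum $\sqrt{\log\kappa}+\log n$. We obtain it from the following inequality: every positive semi-definite $n\times n$ martingale $M$ is dominated at all times by a single random matrix $N$ with
\[
\E\tr N\le 48\,\E\sup_t\tr M_t+72\lceil\log_2n\rceil^2\,\E\tr M_0 .
\]
The dimension enters additively because changes in the shape $M_t/\tr M_t$ are paid for by its von Neumann entropy, of which at most $\log n$ is ever available. For weak-type maximal inequalities, see \cite{Cuc71,WR24}.

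Section~\ref{sec:model} recalls the model, and section~\ref{sec:main} states the main results. Section~\ref{sec:var} gives the upper bounds, first from the primal problem and then from the dual. Section~\ref{sec:ex} builds the models that give the lower bounds, and section~\ref{sec:econ} interprets them. The maximal inequality is proved in appendix~\ref{app:doob}, the variational bounds in appendix~\ref{app:var}, and the main results in appendix~\ref{app:main}. Appendix~\ref{app:ver} contains the computations for the examples.

\subsection{Notations}

The cones of positive semi-definite and positive-definite real symmetric $n\times n$ matrices are $\cS^n_+$ and $\cS^n_{++}$. Inequalities between symmetric matrices refer to the operator order. We write $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|$ for the nuclear, Frobenius, and operator norms, so that $\|XY\|_1\le\|X\|_2\|Y\|_2$. Projections are orthogonal. If $X$ is symmetric, then $X_+$ is its positive part, and $\tr X_+$ is the maximum of $\tr(pX)$ over projections $p$. Logarithms are natural unless a base is shown, and $\inf\emptyset=\infty$.

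\section{The model}\label{sec:model}

\subsection{Informal description}

There are $n$ assets, whose terminal values form a Gaussian vector with covariance $C$. A risk-neutral insider sees this vector at time $0$ and trades until time $T$. Her orders are pooled with noise orders of instantaneous covariance $\sigma_t^2$, where $\sigma$ is driven by a public Brownian motion $W$. A competitive market maker sees $W$ and the pooled orders and quotes the conditional mean of the values. We compare this market with the one in which everybody learns the whole path of $\sigma$ before trading starts.

\subsection{Probabilistic set-up and definitions}

Let $(\cF_t)_{0\le t\le T}$ be the augmented filtration of an $n$-dimensional Brownian motion $W$. The \emph{data} are a matrix $C\in\cS^n_{++}$ and a progressively measurable $\cS^n_{++}$-valued process $\sigma$ with $\E\int_0^T\|\sigma_t\|^2dt<\infty$. The cumulative noise covariance is
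\[
A_t:=\int_0^t\sigma_s^2\,ds .
\]
The primal problem of \cite[section 4.1]{ENV26} has the value
\begin{equation}\label{eq:V}
V:=\sup\Big\{\E\int_0^T\tr\sqrt{\sigma_tQ_t\sigma_t}\,dt\;:\;Q_t\in\cS^n_+,\ \int_0^TQ_t\,dt\le C\ \text{a.s.}\Big\}.
\end{equation}
The progressively measurable control $Q$ is the rate at which the posterior covariance falls. The \emph{value with foresight} is
\begin{equation}\label{eq:Phi}
\Phi:=\E\tr\sqrt{C^{1/2}A_TC^{1/2}} .
\end{equation}
Let $\cM$ be the set of $\cS^n_{++}$-valued martingales. For $M\in\cM$ put
\[
\Psi(M):=\int_0^T\tr(\sigma_t^2M_t^{-1})\,dt,\qquad g(M):=\tfrac12\tr(CM_0)+\tfrac12\E\Psi(M).
\]
MDC \cite[Definition 3.1]{ENV26} asks that $g$ have a minimizer in $\cM$ which stays in $\cM$ when a sufficiently small multiple of any bounded symmetric martingale is added to it.

\begin{lemma}\label{lem:basic}
We have $0<V\le\Phi<\infty$, and $V\le g(M)$ for all $M\in\cM$. If $M\in\cM$ satisfies
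\begin{equation}\label{eq:terminal}
\int_0^TM_t^{-1}\sigma_t^2M_t^{-1}dt=C\quad\text{a.s.},
\end{equation}
then $V=g(M)=\tr(CM_0)$. If in addition $M\ge\varepsilon I$ for a constant $\varepsilon>0$, then MDC holds.
\end{lemma}

The proof is in appendix~\ref{app:var}.

\begin{remark}\label{rem:profit}
Under MDC, \cite[Theorem 3.3, Proposition 4.4, and Theorem D.8]{ENV26} give an equilibrium whose depth $M^*$ satisfies \eqref{eq:terminal} and in which the insider's expected profit is $\frac12\tr(CM^*_0)+\frac12V$. By Lemma~\ref{lem:basic}, this is $V$. If the path of $\sigma$ is announced, then conditionally on the announcement the data are deterministic. The constant $M\in\cS^n_{++}$ solving $MCM=A_T$ satisfies \eqref{eq:terminal}, and the profit is $\tr(CM)=\tr\sqrt{C^{1/2}A_TC^{1/2}}$. Its average is $\Phi$. Our theorems concern \eqref{eq:V} and \eqref{eq:Phi} and do not assume MDC. We use that condition only to read $V$ as an equilibrium profit.
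\end{remark}

\begin{definition}
Let $\kappa\ge1$. The data have \emph{range $\kappa$} if there is a deterministic $B\in\cS^n_{++}$ with
\[
B\le A_T\le\kappa^2B\quad\text{a.s.}
\]
They have \emph{balanced range $\kappa$} if $B$ can be taken to be a multiple of $C^{-1}$. Equivalently, the eigenvalues of $CA_T$ lie in a deterministic interval $[a,\kappa^2a]$ with $a>0$. The data are \emph{commuting} if one fixed orthogonal matrix diagonalizes $C$ and every $\sigma_t$.

Let $R_n(\kappa)$ be the supremum of $\Phi/V$ over all $n$-asset data of range $\kappa$. Let $\Rbal_n(\kappa)$ be the supremum over data of balanced range $\kappa$, and $\Rcom_n(\kappa)$ the supremum over commuting data of range $\kappa$.
\end{definition}

For example, if $\alpha^{-1}I\le\sigma_t\le\alpha I$, as in \cite[Theorem 4.5]{ENV26}, then the data have range $\alpha^2$ and balanced range $\alpha^2(\|C\|\|C^{-1}\|)^{1/2}$.

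\section{Main results}\label{sec:main}

\begin{theorem}[Order of the value of foresight]\label{thm:order}
Put $\ell(n,\kappa):=1+\sqrt{\log\kappa}+\log\min(n,\kappa)$. There is an absolute constant $c$ such that, for all $n\ge1$ and $\kappa\ge1$,
\[
c^{-1}\ell(n,\kappa)\le\Rbal_n(\kappa)\le R_n(\kappa)\le c\,\ell(n,\kappa).
\]
\end{theorem}

The upper bound is uniform in $C$, $B$, $T$, and the dynamics of $\sigma$. For commuting data, and for balanced data with many assets, we also identify the leading constant.

\begin{theorem}[Sharp constants]\label{thm:sharp}
Let $n\ge1$ and $\kappa\ge1$.
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item For commuting data, and in particular for one asset,
\[
\Rcom_n(\kappa)=R_1(\kappa)=\sqrt{1+\tfrac12\log\kappa}.
\]
\item For data of balanced range,
\[
\frac1\pi\log\Big(1+\frac{n\kappa}{n+\kappa}\Big)\le\Rbal_n(\kappa)\le\frac1\pi\log\kappa+\frac65 .
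\]
Hence $0\le\sup_n\Rbal_n(\kappa)-\frac1\pi\log\kappa\le\frac65$.
\end{enumerate}
The lower bounds here and in Theorem~\ref{thm:order} remain valid when the suprema are restricted to data that satisfy MDC and have $C=I$ and $\sigma$, $\sigma^{-1}$ bounded.
\end{theorem}

The logarithms disappear when liquidity is independent across periods and each period's liquidity is known when that period opens.

\begin{proposition}[Independent periods]\label{prop:indep}
Let $0=t_0<\dots<t_m=T$. Suppose that the matrices $\Delta_k:=A_{t_k}-A_{t_{k-1}}$ are independent and that $\Delta_k$ is $\cF_{t_{k-1}}$-measurable. Then $\Phi\le\sqrt3\,V$, for every $n$ and with no restriction on the range.
\end{proposition}

The three results are proved in appendix~\ref{app:main}, using the bounds of section~\ref{sec:var} and the examples of section~\ref{sec:ex}.

\section{The variational bounds}\label{sec:var}

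Replace $(C,\sigma_t^2,Q_t,B)$ by $(I,\,C^{1/2}\sigma_t^2C^{1/2},\,C^{-1/2}Q_tC^{-1/2},\,C^{1/2}BC^{1/2})$. This preserves the eigenvalues of $Q_t\sigma_t^2$, and hence $V$. It also preserves $\Phi$ and all the hypotheses of section~\ref{sec:main}. \emph{From now on we take $C=I$.}

\subsection{The primal problem}

As in \cite[appendix A]{ENV26}, the objective can be made linear:
\begin{equation}\label{eq:linear}
V=\sup\Big\{\E\int_0^T\tr(\theta_t\sigma_t)\,dt\;:\;\int_0^T\theta_t\theta_t^\top dt\le I\ \text{a.s.}\Big\},
\end{equation}
where $\theta$ is progressively measurable with values in $\dR^{n\times n}$. Indeed, $Q=\theta\theta^\top$ gives $\tr\sqrt{\sigma Q\sigma}=\|\sigma\theta\|_1\ge\tr(\theta\sigma)$. Conversely, given $Q$, take $\theta=Q^{1/2}O$, where $O$ is the partial isometry in the polar decomposition of $Q^{1/2}\sigma$.

For balanced data, one explicit control works on every path and does not use the law of $\sigma$.

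\begin{proposition}\label{prop:pathwise}
Suppose that $I\le A_T\le\kappa^2I$. Let $\beta:=1+2/\log5$, and define
\[
\nu(dr):=\frac1\pi\Big(\one_{\{r>1/2\}}dr+\frac\beta2\,\delta_{1/2}(dr)\Big),\qquad
\theta_t:=\int(r^2I+A_t)^{-1}\sigma_t\,\nu(dr).
\]
Then, almost surely,
\[
\int_0^T\tr(\theta_t\sigma_t)\,dt\ge\tr\sqrt{A_T},\qquad
\int_0^T\theta_t\theta_t^\top dt\le\Big(\frac1\pi\log\kappa+\frac65\Big)^2I .
\]
\end{proposition}

The proof is in appendix~\ref{app:var}. It uses the log-determinant potential familiar from online learning \cite{HAK07}. Mixtures of resolvents are also used, for a different allocation problem, in \cite{ESF18}.

\subsection{The dual problem}

For general $B$, and for the dependence on $n$, we work with market depth. Since MDC is not assumed, we use nearly optimal martingales.

\begin{proposition}\label{prop:dual}
For every $\eta>0$ there is a bounded $M\in\cM$ with
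\[
\tr M_0=\E\Psi(M)\le V+\eta .
\]
\end{proposition}

A market with foresight has a depth that is constant in time. To compare the two markets, we replace the path of $M$ by one random matrix that dominates it. The next theorem bounds the cost of doing so.

\begin{theorem}[Maximal inequality in the operator order]\label{thm:doob}
Let $(M_t)_{0\le t\le T}$ be a c\`adl\`ag $\cS^n_+$-valued martingale on any filtered probability space satisfying the usual conditions. There is a random matrix $N$ such that, almost surely, $M_t\le N$ for all $t\in[0,T]$, and
\[
\E\tr N\le48\,\E\sup_{0\le t\le T}\tr M_t+72\lceil\log_2n\rceil^2\,\E\tr M_0 .
\]
\end{theorem}

Any such $N$ has $\tr N\ge\sup_t\tr M_t$, so the first term is needed. Remark~\ref{rem:doobsharp} shows that the order of the second is also optimal.

\begin{proposition}\label{prop:two}
If the data have range $\kappa$, then
\begin{align}
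\Phi&\le2\sqrt{48(1+\log(2\kappa))+72\lceil\log_2n\rceil^2}\;V,\label{eq:first}\\
\Phi&\le14\,(2+\log_2\kappa)\,V.\label{eq:second}
\end{align}
\end{proposition}

Theorem~\ref{thm:doob} is proved in appendix~\ref{app:doob}, and the two propositions in appendix~\ref{app:var}.

\section{Verification and examples}\label{sec:ex}

\subsection{Prescribing the depth}

We choose the depth and the release rate first and then read off the noise volatility from \eqref{eq:terminal}. It is enough to do this in discrete time.

\begin{definition}
A \emph{scheme} consists of a finite probability space with a filtration $\cG_0\subseteq\dots\subseteq\cG_m$, where $\cG_0$ is trivial, an $\cS^n_+$-valued martingale $(\hat M_j)$, and an adapted $\cS^n_+$-valued sequence $(\hat Q_j)$ with $\sum_{j=0}^m\hat Q_j=I$. Its \emph{total noise covariance} is $\hat A:=\sum_{j=0}^m\hat M_j\hat Q_j\hat M_j$.
\end{definition}

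\begin{proposition}\label{prop:scheme}
Suppose that a scheme satisfies $aI\le\hat A\le\kappa^2aI$ for a constant $a>0$, and let $\kappa'>\kappa$. There are data of balanced range $\kappa'$, satisfying MDC, with $C=I$ and $\sigma$, $\sigma^{-1}$ bounded, for which $\Phi/V$ is arbitrarily close to
\[
\E\tr\sqrt{\hat A}\,\big/\tr\hat M_0 .
\]
If all $\hat M_j$ and $\hat Q_j$ are multiples of $I$, then the data can be taken commuting.
\end{proposition}

The proof, and the computations for the next two examples, are in appendix~\ref{app:ver}.

\subsection{Liquidity that may dry up}\label{sec:dry}

Fix $\kappa>1$ and $m\ge1$. Put $s_{-1}=0$, and for $0\le j\le m$ put
\[
s_j=\kappa^{j/m},\qquad u_j=\frac1{s_j+s_{j-1}},\qquad v^2=\sum_{j=0}^mu_j^2(s_j^2-s_{j-1}^2),\quad v>0.
\]
Let $\zeta\in\{0,\dots,m\}$ satisfy $\dP(\zeta\ge j)=u_j$, let $\cG_j$ be generated by $\zeta\wedge j$, and set
\[
\hat M_j=\frac v{u_j}\one_{\{\zeta\ge j\}}I,\qquad\hat Q_j=\frac{u_j^2(s_j^2-s_{j-1}^2)}{v^2}\,I .
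\]
Noise trading ends after period $\zeta$, and $\hat A=s_\zeta^2I$ lies between $I$ and $\kappa^2I$. We find
\begin{equation}\label{eq:dry}
\frac{\E\tr\sqrt{\hat A}}{\tr\hat M_0}=\sqrt{1+m\tanh\frac{\log\kappa}{2m}}\;\xrightarrow[m\to\infty]{}\;\sqrt{1+\tfrac12\log\kappa}.
\end{equation}

\subsection{Correlations of unknown sign}\label{sec:signs}

Fix $\kappa>1$ and put $k=(\kappa-1)/(\kappa+1)$. Let $K=(k^{|i-l|})_{i,l\le n}$. This is the correlation matrix of a stationary autoregression, so it is positive definite. Let $\xi_1,\dots,\xi_n$ be independent fair signs, let $\Xi$ be the diagonal matrix with these entries, and let $\cG_j$ be generated by $\xi_1,\dots,\xi_j$. With $e_1,\dots,e_n$ the standard basis, set
\[
\hat M_j=\E[\Xi K\Xi\mid\cG_j],\qquad\hat Q_0=0,\qquad\hat Q_j=e_je_j^\top\quad(1\le j\le n).
\]
In period $j$ the insider releases her information about asset $j$, and noise traders deal in the basket
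\begin{equation}\label{eq:basket}
\hat M_je_j=\xi_j\sum_{i\le j}k^{j-i}\xi_ie_i .
\end{equation}
We find that $(1+k)^{-2}I\le\hat A\le\kappa^2(1+k)^{-2}I$ and that, for every choice of signs,
\begin{equation}\label{eq:signs}
\frac{\tr\sqrt{\hat A}}{\tr\hat M_0}\ge\frac1\pi\log\Big(1+\frac{n\kappa}{n+\kappa}\Big).
\end{equation}
The logarithm comes from triangular truncation of $K$. The idea of producing triangular truncation by conditional expectations is taken from \cite{NPTV02,JX05}.

\section{Economic interpretation}\label{sec:econ}

In equilibrium the market maker breaks even, so the insider's expected profit is the noise traders' expected loss. The ratio $\Phi/V$ therefore measures the protection that noise traders get from the unpredictability of their volume. Publishing the volume schedule removes that protection.

The two examples show different sources of protection. In section~\ref{sec:dry} the insider does not know how much liquidity will come. She must divide her information among about $\log\kappa$ possible scales. Since profit is a square root of the information released, this costs a factor of order $\sqrt{\log\kappa}$.

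In the scheme of section~\ref{sec:signs}, the noise variance of every asset in every period is deterministic, and so are the eigenvalues of the total noise covariance. An analysis conducted asset by asset would find no liquidity risk. Only the signs of the correlations are unknown, yet with $n\ge\kappa$ they cost a factor of order $\log\kappa$. Theorem~\ref{thm:order} says that, up to a constant, no model is worse than the sum of these two effects.

\section{Conclusion}

We have found the order of the largest gain from foreseeing liquidity in the variational problem of \cite{ENV26}, uniformly in the number of assets and the range of total noise covariance. The constant is exact for commuting data, and the leading constant is $1/\pi$ for balanced data with many assets. We have not determined whether $1/\pi$ remains the leading constant without the balance assumption, and we do not claim that $\sqrt3$ is optimal in Proposition~\ref{prop:indep}.

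\appendix

\section{Matrix-valued Doob maximal inequality}\label{app:doob}

In this appendix the filtration is arbitrary, subject to the usual conditions. The first lemma is the construction of Cuculescu \cite{Cuc71}, in a form suited to finite dimension. Using it at dyadic levels is standard in noncommutative martingale theory; see \cite{Ran02}.

\begin{lemma}\label{lem:cuc}
Let $Z$ be an integrable $\cF_T$-measurable symmetric matrix, let $Z_t$ be the c\`adl\`ag version of $\E[Z\mid\cF_t]$, and let $\tau\le T$ be a stopping time. There is a random projection $p$ such that, with $q=I-p$,
\[
qZ_tq\le0\quad\text{for all }t\in[\tau,T],\qquad\E\tr(pZ)\ge0 .
\]
\end{lemma}

\begin{proof}
Put $q^0=I$ and $s_0=\tau$. Given $q^i$ and $s_i$, let $s_{i+1}$ be the first $t\in[s_i,T]$ at which $q^iZ_tq^i-(I-q^i)$ has a nonnegative eigenvalue. It is a stopping time, and by right-continuity the infimum is attained when it is finite. In that case let $p^{i+1}$ be the spectral projection of this matrix for $[0,\infty)$ at time $s_{i+1}$, so that $0\ne p^{i+1}\le q^i$. Otherwise let $p^{i+1}=0$. Put $q^{i+1}=q^i-p^{i+1}$.

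The rank falls at each finite $s_{i+1}$, so $s_{n+1}=\infty$. Take $q=q^n$, so that $p=\sum_{i=1}^np^i$. For $t\in[s_i,s_{i+1})\cap[0,T]$ we have $q^iZ_tq^i\le0$ and $q\le q^i$, whence $qZ_tq\le0$. By optional stopping, $\E\tr(p^iZ)=\E\tr(p^iZ_{s_i\wedge T})\ge0$ for each $i$.
\end{proof}

The second lemma is deterministic. The projections in it need not be nested or commute with $\rho$.

\begin{lemma}\label{lem:major}
Let $\rho\in\cS^n_+$, let $J\ge1$, and let $p_0,\dots,p_J$ be projections. Put $q_j=I-p_j$ and $\Pi=p_J\cdots p_0$. There is a matrix $N\in\cS^n_+$, depending continuously on $\rho$ and the $p_j$, with
\[
\tr N\le2\tr\rho+12J\sum_{j=0}^J2^j\tr(p_j\rho),
\]
such that $(I-\Pi)^\top M(I-\Pi)\le N$ for every $M\in\cS^n_+$ satisfying $q_jMq_j\le2^jq_j\rho q_j$ for $0\le j\le J$.
\end{lemma}

\begin{proof}
Let $G_j=q_jp_{j-1}\cdots p_0$ for $1\le j\le J$. Telescoping gives $I-\Pi=q_0+\sum_{j=1}^JG_j$. By the Cauchy--Schwarz inequality and $G_j=q_jG_j$,
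\[
(I-\Pi)^\top M(I-\Pi)\le2q_0Mq_0+2J\sum_{j=1}^JG_j^\top MG_j\le2q_0\rho q_0+2J\sum_{j=1}^J2^jG_j^\top\rho G_j=:N .
\]
Moreover,
\[
\tr(G_j^\top\rho G_j)\le\|\rho^{1/2}(I-p_j)p_{j-1}\|_2^2\le2\tr(p_{j-1}\rho)+2\tr(p_j\rho).
\]
Summing over $j$ gives the bound on $\tr N$.
\end{proof}

For $\Gamma,\Gamma'\in\cS^n_{++}$ of trace one, let $h(\Gamma)=-\tr(\Gamma\log\Gamma)\in[0,\log n]$ and $D(\Gamma'\|\Gamma)=\tr(\Gamma'(\log\Gamma'-\log\Gamma))$. Frenkel's formula \cite{Fre23}, in the form given by Hirche and Tomamichel \cite{HT24}, states that
\[
D(\Gamma'\|\Gamma)=\int_1^\infty\Big(\frac1\gamma\tr(\Gamma'-\gamma\Gamma)_++\frac1{\gamma^2}\tr(\Gamma-\gamma\Gamma')_+\Big)d\gamma .
\]
Since $\tr(\Gamma'-\gamma\Gamma)_+$ is nonincreasing in $\gamma$, it follows that
\begin{equation}\label{eq:frenkel}
\sum_{j\ge0}\tr(\Gamma'-2^{j+1}\Gamma)_+\le\frac{D(\Gamma'\|\Gamma)}{\log2}.
\end{equation}

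\begin{proof}[Proof of Theorem~\ref{thm:doob}]
For $n=1$ take $N=\sup_tM_t$. Let $n\ge2$ and $J=\lceil\log_2n\rceil$. We dominate the larger martingale
\[
X_t:=M_t+\frac{\tr M_t}{n}I .
\]
Put $m_t=\tr X_t=2\tr M_t$ and $\Gamma_t=X_t/m_t$, with $\Gamma_t=I/n$ when $m_t=0$. Then $X_t=m_t\Gamma_t$, $\tr\Gamma_t=1$, and $I/(2n)\le\Gamma_t\le I$.

\emph{Step 1: doubling times.} Let $\tau_0=0$ and $\tau_{k+1}=\inf\{t\in[\tau_k,T]:m_t>2m_{\tau_k}\}$. When $\tau_{k+1}$ is finite, $m_{\tau_{k+1}}\ge2m_{\tau_k}$. The paths of $m$ are bounded, and $m$ stays at $0$ once it gets there. Hence only finitely many $\tau_k$ are finite, the intervals $[\tau_k,\tau_{k+1})$ cover $[0,T]$, and
\begin{equation}\label{eq:geom}
\sum_{k\ge0}m_{\tau_k}\one_{\{\tau_k<\infty\}}\le2\sup_tm_t .
\end{equation}

\emph{Step 2: one interval.} Fix $k$, and write $F=\{\tau_k<\infty\}$, $\tau=\tau_k\wedge T$, $\tau'=\tau_{k+1}\wedge T$, and $\rho=6\,\one_FX_\tau$. For $0\le j\le J$, let $p_j=I-q_j$ be given by Lemma~\ref{lem:cuc} for $\tau$ and
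\[
Z^j=\one_F\big(X_{\tau'}-2^{j+1}(m_{\tau'}+m_\tau)\Gamma_\tau\big).
\]
For $t\in[\tau_k,\tau_{k+1})\cap[0,T]$ we have $Z^j_t=X_t-2^{j+1}(m_t+m_\tau)\Gamma_\tau$ and $m_t\le2m_\tau$. For these $t$, therefore,
\[
q_jX_tq_j\le2^jq_j\rho q_j .
\]
The inequality $\E\tr(p_jZ^j)\ge0$ gives
\begin{equation}\label{eq:weights}
2^j\,\E\tr(p_j\rho)\le3\,\E\big[m_{\tau'}\tr(\Gamma_{\tau'}-2^{j+1}\Gamma_\tau)_+\big].
\end{equation}
The right side vanishes for $j=J$, because $2^{J+1}\Gamma_\tau\ge I\ge\Gamma_{\tau'}$. Now $\rho$ is either positive definite or zero. Where it is positive definite, $p_J=0$ almost surely, so $\Pi=0$. Where it is zero, the interval is empty or $X$ vanishes on it. In all cases the matrix $N_k$ given by Lemma~\ref{lem:major} dominates $X_t$ on $[\tau_k,\tau_{k+1})\cap[0,T]$. By \eqref{eq:weights} and \eqref{eq:frenkel},
\begin{equation}\label{eq:Nk}
\E\tr N_k\le12\,\E[\one_Fm_\tau]+\frac{36J}{\log2}\,\E\big[m_{\tau'}D(\Gamma_{\tau'}\|\Gamma_\tau)\big].
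\end{equation}

\emph{Step 3: summing the entropy.} The matrix $\log\Gamma_\tau$ is bounded and $\cF_\tau$-measurable. By optional stopping,
\begin{align*}
\E\big[m_{\tau'}D(\Gamma_{\tau'}\|\Gamma_\tau)\big]
&=-\E\tr(X_{\tau'}\log\Gamma_\tau)-\E[m_{\tau'}h(\Gamma_{\tau'})]\\
&=\E[m_\tau h(\Gamma_\tau)]-\E[m_{\tau'}h(\Gamma_{\tau'})].
\end{align*}
These terms telescope in $k$, and their sum is at most $\E[m_0]\log n$. Put $N=\sum_kN_k$. Then $M_t\le X_t\le N$ for all $t$. By \eqref{eq:geom} and \eqref{eq:Nk},
\[
\E\tr N\le24\,\E\sup_tm_t+36J^2\,\E m_0 .
\]
Since $m=2\tr M$, this is the assertion.
\end{proof}

\section{Proofs for the variational bounds}\label{app:var}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
In this proof $C$ is general. For $\sigma,M\in\cS^n_{++}$ and $Q\in\cS^n_+$,
\begin{equation}\label{eq:young}
\tr\sqrt{\sigma Q\sigma}=\|Q^{1/2}M^{1/2}\,M^{-1/2}\sigma\|_1\le\tfrac12\tr(MQ)+\tfrac12\tr(\sigma^2M^{-1}).
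\end{equation}
If $Q=M^{-1}\sigma^2M^{-1}$, then $\sigma Q\sigma=(\sigma M^{-1}\sigma)^2$, and the three traces in \eqref{eq:young} are equal. For $M\in\cM$ and feasible $Q$,
\[
\E\int_0^T\tr(M_tQ_t)\,dt=\E\tr\Big(M_T\int_0^TQ_t\,dt\Big)\le\tr(CM_0).
\]
Hence $V\le g(M)$. Under \eqref{eq:terminal}, the choice $Q=M^{-1}\sigma^2M^{-1}$ gives equality throughout, so $V=g(M)=\tr(CM_0)$ and $M$ minimizes $g$. If also $M\ge\varepsilon I$, small bounded perturbations of $M$ stay in $\cM$, which is MDC.

To see that $V\le\Phi$, integrate \eqref{eq:young} along each path, with the time-independent $M$ that solves $MCM=A_T$. Finally, $Q=C/T$ shows that $V>0$, and $\Phi<\infty$ because $\E\tr A_T<\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pathwise}]
Let $\theta^r_t=(r^2I+A_t)^{-1}\sigma_t$. Differentiating the inverse and the log-determinant of $r^2I+A_t$ in $t$ gives
\begin{align*}
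\int_0^T\theta^r_t(\theta^r_t)^\top dt&=r^{-2}I-(r^2I+A_T)^{-1}\le\frac{\kappa^2}{r^2(r^2+\kappa^2)}\,I,\\
\int_0^T\tr(\theta^r_t\sigma_t)\,dt&=\log\det(I+r^{-2}A_T).
\end{align*}
For a unit vector $x$, Minkowski's inequality in $L^2(dt)$ yields
\[
\Big(\int_0^T|\theta_t^\top x|^2dt\Big)^{1/2}\le\int\frac{\kappa\,\nu(dr)}{r\sqrt{r^2+\kappa^2}}\le\frac{\operatorname{arsinh}(2\kappa)+\beta}\pi\le\frac{\log\kappa+\log(2+\sqrt5)+\beta}\pi .
\]
Since $\log(2+\sqrt5)+\beta<3.69<6\pi/5$, this proves the second assertion.

For the first, it suffices to show that $\int\log(1+s^2/r^2)\,\nu(dr)\ge s$ for $s\ge1$, and then to sum over the eigenvalues $s$ of $\sqrt{A_T}$. This follows from $\int_0^\infty\log(1+s^2/r^2)\,dr=\pi s$ together with
\[
\int_0^{1/2}\log\Big(1+\frac{s^2}{r^2}\Big)dr=\frac12\log(1+4s^2)+2s\arctan\frac1{2s}\le\frac12\log(1+4s^2)+1\le\frac\beta2\log(1+4s^2).\qedhere
\]
\end{proof}

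\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Let $\mathcal H$ be the Hilbert space of progressively measurable $\theta$ with $\E\int_0^T\|\theta_t\|_2^2dt<\infty$, and let $\mathcal K$ be its closed ball of radius $\sqrt n$. Every $\theta$ that is feasible in \eqref{eq:linear} lies in $\mathcal K$. For bounded $\cF_T$-measurable $Y\in\cS^n_+$ put
\[
\mathcal L(\theta,Y)=\E\int_0^T\tr(\theta_t\sigma_t)\,dt+\frac12\E\tr\Big(Y\Big(I-\int_0^T\theta_t\theta_t^\top dt\Big)\Big).
\]
The infimum over $Y$ equals the first term if $\theta$ is feasible and $-\infty$ otherwise. The function $\mathcal L$ is affine and $L^\infty$-continuous in $Y$. It is concave and norm-continuous in $\theta$, hence weakly upper semicontinuous, and $\mathcal K$ is convex and weakly compact. By the minimax theorem \cite{Sio58},
\[
V=\inf_Y\max_{\theta\in\mathcal K}\mathcal L(\theta,Y).
\]
Choose $Y$ for which the maximum is at most $V+\eta/2$. The constraint $\theta\in\mathcal K$ is convex and strictly feasible at $\theta=0$, so it has a Lagrange multiplier. That is, for some $\lambda\ge0$ the maximum equals $\sup_{\theta\in\mathcal H}\mathcal L(\theta,Y+\lambda I)$.

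Put $M_t=\E[Y\mid\cF_t]+(\lambda+\eta/n)I$. Adding $(\eta/n)I$ raises $\mathcal L$ by at most $\eta/2$, so
\[
V+\eta\ge\sup_{\theta\in\mathcal H}\mathcal L(\theta,M_T)\ge\mathcal L(M^{-1}\sigma,M_T)=g(M)\ge\sqrt{\tr M_0\cdot\E\Psi(M)}.
\]
Multiplying $M$ by a suitable positive constant makes $\tr M_0$ and $\E\Psi(M)$ equal without changing their product.
\end{proof}

\begin{lemma}\label{lem:cs}
Let $M\in\cM$ and fix a path. If $G\in\dR^{n\times n}$ and $N\in\cS^n_+$ satisfy $G^\top M_tG\le N$ for all $t\in[0,T]$, then
\[
\|G^\top A_T^{1/2}\|_1\le\sqrt{\tr N\cdot\Psi(M)} .
\]
\end{lemma}

\begin{proof}
By adding $\varepsilon I$ and letting $\varepsilon\downarrow0$, we may assume that $N$ is invertible. The hypothesis says that $\|M_t^{1/2}GN^{-1/2}\|\le1$, so $GN^{-1}G^\top\le M_t^{-1}$. Hence
\[
\|G^\top A_T^{1/2}\|_1^2\le\|N^{1/2}\|_2^2\,\|N^{-1/2}G^\top A_T^{1/2}\|_2^2=\tr N\int_0^T\tr(\sigma_t^2GN^{-1}G^\top)\,dt\le\tr N\cdot\Psi(M).\qedhere
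\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Take $M$ from Proposition~\ref{prop:dual} and put $v=\tr M_0=\E\Psi(M)$. Since $\eta$ is arbitrary, it suffices to prove both bounds with $v$ in place of $V$. Put $b=\tr\sqrt B$. Then $b\le\tr\sqrt{A_T}\le\kappa b$, and in particular $b\le\Phi$.

\emph{Proof of \eqref{eq:first}.} The filtration is Brownian, so $M$ is continuous. Let $\tau$ be the first time at which $\tr M_t=2\kappa v$. Doob's weak-type inequality gives $\dP(\tau\le T)\le1/(2\kappa)$ and
\[
\E\sup_t\tr M_{t\wedge\tau}\le v+\int_v^{2\kappa v}\frac vx\,dx=v\,(1+\log(2\kappa)).
\]
Let $N$ be given by Theorem~\ref{thm:doob} for the stopped martingale. On $\{\tau>T\}$ we apply Lemma~\ref{lem:cs} with $G=I$, and on $\{\tau\le T\}$ we use $\tr\sqrt{A_T}\le\kappa b$. By the Cauchy--Schwarz inequality,
\[
\Phi\le\sqrt{v\,\E\tr N}+\frac b2\le v\sqrt{48(1+\log(2\kappa))+72\lceil\log_2n\rceil^2}+\frac\Phi2 .
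\]

\emph{Proof of \eqref{eq:second}.} Put $\rho=(v/b)\sqrt B$ and $J=\lceil\log_2(4\kappa^2)\rceil$. For $0\le j\le J$, apply Lemma~\ref{lem:cuc} with $\tau=0$ and $Z=M_T-2^j\rho$. The resulting projections satisfy $q_jM_tq_j\le2^jq_j\rho q_j$ for all $t$, and
\[
2^j\,\E\tr(p_j\rho)\le\E\tr(p_jM_T)\le v .
\]
Lemma~\ref{lem:major} gives $\Pi$ and $N$ with $\E\tr N\le2v+12J(J+1)v\le12(J+1)^2v$. By Lemma~\ref{lem:cs} with $G=I-\Pi$,
\[
\E\|(I-\Pi)^\top A_T^{1/2}\|_1\le\sqrt{12}\,(J+1)\,v .
\]
For the remainder, note that $\|\Pi^\top\rho^{1/2}\|_2^2\le\tr(p_J\rho)$ and $\tr(A_T\rho^{-1})\le\kappa^2b^2/v$. Hence
\[
\E\|\Pi^\top A_T^{1/2}\|_1\le\E\big[\|\Pi^\top\rho^{1/2}\|_2\,\|\rho^{-1/2}A_T^{1/2}\|_2\big]\le2^{-J/2}\kappa b\le\frac\Phi2 .
\]
Adding the last two displays gives $\Phi\le2\sqrt{12}\,(J+1)v$. Since $2\sqrt{12}<7$ and $J+1\le4+2\log_2\kappa$, this proves \eqref{eq:second}.
\end{proof}

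\begin{remark}\label{rem:doobsharp}
Take $\kappa=n\ge2$ in section~\ref{sec:signs}. Then $\tr\hat M_j=n$ for all $j$, and $\sum_j\tr(\hat M_j\hat Q_j)=n$. If $N\ge\hat M_j$ for all $j$, the proof of Lemma~\ref{lem:cs}, with a sum in place of the integral, gives $\tr\sqrt{\hat A}\le\sqrt{n\tr N}$. By \eqref{eq:signs},
\[
\tr N\ge\pi^{-2}\log^2(1+n/2)\,\tr\hat M_0 .
\]
The order $\log^2n$ in Theorem~\ref{thm:doob} therefore cannot be lowered, even for martingales of constant trace.
\end{remark}

\section{Proofs of the main results}\label{app:main}

If $\kappa=1$, the lower bounds in Theorem~\ref{thm:sharp} follow from the data $C=\sigma_t=I$. If $\kappa>1$, we apply Proposition~\ref{prop:scheme} to the schemes of section~\ref{sec:ex} with a slightly smaller parameter, and let that parameter increase to $\kappa$. This is how \eqref{eq:dry} and \eqref{eq:signs} are used below. In particular, all lower bounds are obtained from data that satisfy MDC and have $C=I$ and $\sigma$, $\sigma^{-1}$ bounded.

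\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) The lower bound follows from \eqref{eq:dry}. For the upper bound, work in the common eigenbasis. The $i$th diagonal entry $A^i_T$ of $A_T$ lies in $[b_i,\kappa^2b_i]$, where $b_i=B_{ii}$. Put $f_i(a)=\dP(A^i_T>a)$, and let $|f_i|$ be its norm in $L^2(0,\infty)$. The diagonal control with entries $\theta^i_t=f_i(A^i_t)\sigma^i_t/|f_i|$ is feasible in \eqref{eq:linear}, because
\[
\int_0^T(\theta^i_t)^2dt=|f_i|^{-2}\int_0^{A^i_T}f_i(a)^2da\le1 .
\]
Therefore
\[
V\ge\sum_i|f_i|^{-1}\,\E\int_0^{A^i_T}f_i(a)\,da=\sum_i|f_i| .
\]
Since $f_i=1$ on $[0,b_i)$, the Cauchy--Schwarz inequality gives
\[
\E\sqrt{A^i_T}=\int_0^{b_i}\frac{f_i(a)}{\sqrt{b_i}}\,da+\int_{b_i}^{\kappa^2b_i}\frac{f_i(a)}{2\sqrt a}\,da\le|f_i|\sqrt{1+\tfrac12\log\kappa}.
\]
Summing over $i$ proves (i).

(ii) The lower bound follows from \eqref{eq:signs}. For the upper bound, multiply $\sigma$ by a constant so that $I\le A_T\le\kappa^2I$. This does not change $\Phi/V$. The control of Proposition~\ref{prop:pathwise}, divided by $\frac1\pi\log\kappa+\frac65$, is then feasible in \eqref{eq:linear} and gives the bound. The statement about $\sup_n$ follows by letting $n\to\infty$.
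\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
For the upper bound use \eqref{eq:first} when $n\le\kappa$ and \eqref{eq:second} when $n>\kappa$. Both schemes of section~\ref{sec:ex} give balanced data, and $n\kappa/(n+\kappa)\ge\frac12\min(n,\kappa)$. Hence
\[
\Rbal_n(\kappa)\ge\max\Big\{\sqrt{1+\tfrac12\log\kappa},\ \frac1\pi\log\big(1+\tfrac12\min(n,\kappa)\big)\Big\},
\]
which is at least an absolute constant times $\ell(n,\kappa)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indep}]
We follow the pattern of online contention resolution \cite{Ala14}: the control reproduces, in conditional expectation, the one that is optimal with foresight. Put $Y_k=\E[A_T^{-1/2}\Delta_k^{1/2}\mid\Delta_k]$. By Jensen's inequality, $Y_kY_k^\top\le\E[A_T^{-1/2}\Delta_kA_T^{-1/2}\mid\Delta_k]$. Thus
\[
\|Y_k\|\le1,\qquad\sum_k\E[Y_kY_k^\top]\le I,\qquad\sum_k\E\tr(Y_k\Delta_k^{1/2})=\Phi .
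\]
Starting from $L_1=\sqrt3\,I$, define
\[
\bar L_k=\E L_k,\qquad H_k=\bar L_k^{-1}Y_k,\qquad L_{k+1}=L_k(I-H_kH_k^\top).
\]
The matrix $L_k$ is a function of $\Delta_1,\dots,\Delta_{k-1}$, so it is independent of $\Delta_k$. Hence
\[
\bar L_{k+1}\bar L_{k+1}^\top=\bar L_k\big(I-\E[H_kH_k^\top]\big)^2\bar L_k^\top\ge\bar L_k\bar L_k^\top-2\,\E[Y_kY_k^\top].
\]
By induction, $\bar L_k\bar L_k^\top\ge3I-2\sum_{i<k}\E[Y_iY_i^\top]\ge I$. So the recursion is well defined and $\|H_k\|\le1$. It follows that $(I-H_kH_k^\top)^2\le I-H_kH_k^\top$.

On $(t_{k-1},t_k]$ put $\theta_t=L_kH_k\Delta_k^{-1/2}\sigma_t$. This control is progressively measurable, and
\[
\int_0^T\theta_t\theta_t^\top dt=\sum_kL_kH_kH_k^\top L_k^\top\le\sum_k\big(L_kL_k^\top-L_{k+1}L_{k+1}^\top\big)\le3I .
\]
By independence, $\E\int_0^T\tr(\theta_t\sigma_t)\,dt=\sum_k\E\tr(\bar L_kH_k\Delta_k^{1/2})=\Phi$. Now use $\theta/\sqrt3$ in \eqref{eq:linear}.
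\end{proof}

\section{Verification details}\label{app:ver}

\subsection{Proof of Proposition~\ref{prop:scheme}}

Let $\delta=T/(2m+2)$ and $U_j=[2j\delta,(2j+1)\delta)$ for $0\le j\le m$. We realize the scheme on the Brownian space as follows. For $j\ge1$, given the atom of $\cG_{j-1}$, choose the atom of $\cG_j$ with the correct conditional probabilities as a function of $W^1_{2j\delta}-W^1_{(2j-1)\delta}$. Then $\cG_j\subseteq\cF_{2j\delta}$, and $\E[\hat M_m\mid\cF_t]=\hat M_j$ for $t\in U_j$. For $0<\varepsilon<1$ put
\[
M_t=\varepsilon I+\E[\hat M_m\mid\cF_t],\qquad Q_t=\frac\varepsilon TI+\frac{1-\varepsilon}\delta\sum_{j=0}^m\one_{U_j}(t)\,\hat Q_j,\qquad\sigma_t=(M_tQ_tM_t)^{1/2}.
\]
These three processes and their inverses are bounded, and they are multiples of $I$ if the $\hat M_j$ and $\hat Q_j$ are. Since $\int_0^TQ_t\,dt=I$, condition \eqref{eq:terminal} holds. By Lemma~\ref{lem:basic}, MDC holds and $V=\tr\hat M_0+n\varepsilon$. Finally,
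\[
A_T=(1-\varepsilon)\sum_{j=0}^m(\hat M_j+\varepsilon I)\hat Q_j(\hat M_j+\varepsilon I)+\frac\varepsilon T\int_0^TM_t^2\,dt
\]
converges to $\hat A$ in $L^\infty$ as $\varepsilon\downarrow0$. So the data have balanced range $\kappa'$ for small $\varepsilon$, and $\Phi\to\E\tr\sqrt{\hat A}$.\qed

\subsection{Proof of \eqref{eq:dry}}

The sequence $u_j$ decreases from $u_0=1$, so $\zeta$ exists. Since $\dP(\zeta\ge j+1\mid\zeta\ge j)=u_{j+1}/u_j$, the sequence $\hat M$ is a martingale, with $\hat M_0=vI$. We have $\hat M_j\hat Q_j\hat M_j=\one_{\{\zeta\ge j\}}(s_j^2-s_{j-1}^2)I$, so $\hat A=s_\zeta^2I$. Moreover,
\[
\E s_\zeta=\sum_{j=0}^mu_j(s_j-s_{j-1})=v^2=1+\sum_{j=1}^m\frac{s_j-s_{j-1}}{s_j+s_{j-1}}=1+m\tanh\frac{\log\kappa}{2m}.
\]
The ratio in \eqref{eq:dry} is thus $nv^2/(nv)=v$.\qed

\subsection{Proof of \eqref{eq:signs}}

The $(i,l)$ entry of $\hat M_j$ is $\xi_i\xi_lk^{|i-l|}$ if $i,l\le j$, and it agrees with that of $I$ otherwise. This gives $\hat M_0=I$ and \eqref{eq:basket}. Let $S$ be the matrix with ones just above the diagonal and zeros elsewhere. Then \eqref{eq:basket} reads $\hat M_je_j=\xi_j\,\Xi(I-kS)^{-1}e_j$, so
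\[
\Xi\hat A^{-1}\Xi=(I-kS)^\top(I-kS)\le(1+k^2)I-k(S+S^\top).
\]
Since $\|S\|\le1$, the equality shows that the eigenvalues of $\hat A$ lie between $(1+k)^{-2}$ and $(1-k)^{-2}=\kappa^2(1+k)^{-2}$. The tridiagonal matrix on the right has the eigenvalues
\[
(1-k)^2+4k\sin^2\frac{j\pi}{2(n+1)}\le\pi^2\Big(\frac1\kappa+\frac jn\Big)^2,\qquad1\le j\le n,
\]
where we used $1-k=2/(\kappa+1)\le\pi/\kappa$. Therefore
\[
\frac{\tr\sqrt{\hat A}}n\ge\frac1{\pi n}\sum_{j=1}^n\frac1{1/\kappa+j/n}\ge\frac1\pi\int_{1/n}^{1+1/n}\frac{dx}{1/\kappa+x}=\frac1\pi\log\Big(1+\frac{n\kappa}{n+\kappa}\Big),
\]
which is \eqref{eq:signs}.\qed

\end{document}
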